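# The limit of semidefinite bounds for subset selection on Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotically best semidefinite lower bound for subset selection on a Gaussian design with $m$ rows, $n$ columns and cardinality $k$, when $n/m$ and $k/n$ converge to constants in $(0,1)$. The results cover all semidefinite relaxations of size $\exp(o(n^{1/3}))$ whose feasible set does not depend on the data. When the response is an independent Gaussian vector, none of them asymptotically improves on the optimal perspective relaxation. We compute the limit of that bound and prove that it stays a positive distance below the optimum. For arbitrary responses of bounded norm, we give a formula for the best attainable bound and, for each fixed accuracy, a relaxation of polynomial size attaining it.

*Keywords:* Combinatorial optimization, subset selection, semidefinite relaxation, extended formulation, random instances

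## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and an integer $k$, the *subset selection problem* (SSP) asks for

$$Z^\star=\min\{\|y-Ax\|^2:\ \|x\|_0\le k\},$$

where $\|x\|_0$ counts the nonzero entries of $x$. The problem is NP-hard (Natarajan (1995)), and the quality of a solution is usually certified by a convex relaxation.

One family of relaxations starts from the optimal perspective relaxation of Dong et al. (2015), which is the first level of a hierarchy due to Atamtürk & Gómez (2019). Another approximates the cone generated by the matrices $xx^\top$ with $\|x\|_0\le k$; see Bach et al. (2010), Ben-Ameur & Neto (2022), Ben-Ameur (2024) and Cifuentes & Li (2026). Ben-Ameur & Neto (2022) compare both families on normally distributed data. For $(m,n,k)=(100,80,15)$, the first three levels of the hierarchy give $0.35$, $0.43$ and $0.46$, and their own bound gives $0.49$. They observe that the gaps depend strongly on $m/n$, and propose to search for still better approximations of the cone.

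We determine how far such a search can go on large Gaussian instances with $k<n<m$ in fixed proportions. We allow any semidefinite relaxation of size $\exp(o(n^{1/3}))$ whose feasible set is independent of the data. For an independent Gaussian response, the optimal perspective bound is asymptotically the best of all these bounds, although its gap does not vanish. For an arbitrary bounded response, we identify the best bound and construct a relaxation attaining it to any fixed accuracy.

Size lower bounds for general semidefinite relaxations were obtained by Lee et al. (2015), and recently strengthened by Kothari & Lin (2026) and in the preprint arXiv:2612.35578. These are worst-case results. For random instances, Brown-Cohen & Raghavendra (2020) treat linear relaxations of constraint satisfaction problems. Ma & Wigderson (2015) and Ghosh et al. (2020) treat sum-of-squares relaxations of sparse PCA and of the Sherrington–Kirkpatrick model. Bandeira et al. (2020) and Ding et al. (2021) obtain hardness of certification conditionally on the low-degree conjecture. The idea of hiding a structured vector in a random subspace comes from the last three papers. Our results are unconditional. We are not aware of an earlier determination of the best bound for SSP over all small semidefinite relaxations.

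Section 2 gives the formulations and the main results, and Section 3 collects preliminary results. Section 4 bounds the value of every small relaxation, and Section 5 constructs one that meets this bound. Gaussian responses are studied in Section 6, and Section 7 concludes.

## 2. Formulations and main results

Let $\mathcal S^n$ and $\mathcal S^n_+$ denote the symmetric and the positive semidefinite matrices of order $n$. The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto a subspace $E$ is $P_E$, and $P_E^\perp=I-P_E$.

A *semidefinite relaxation of size $N$* is a set $\mathcal K\subseteq\mathbb R^n\times\mathcal S^n$ that is an affine image of an affine section of $\mathcal S^N_+$ and contains $(x,xx^\top)$ whenever $\|x\|_0\le k$. It may depend on $m,n,k$, but not on $A$ or $y$. Its bound is

$$Z_{\mathcal K}=\inf_{(x,B)\in\mathcal K}f(x,B),\qquad f(x,B)=\|y\|^2-2y^\top Ax+\mathrm{Tr}(A^\top AB).$$

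With the convention $0/0=0$, the optimal perspective relaxation is

$$\mathcal P=\Big\{(x,B):\ B\succeq xx^\top,\ \sum_i x_i^2/B_{ii}\le k\Big\}.$$

Level $r$ of the Atamtürk–Gómez hierarchy has size $n^{O(r)}$. By Propositions 2 and 3 of Ben-Ameur & Neto (2022), their bound and that of Bach et al. (2010) also have the form $Z_{\mathcal K}$, with $\mathcal K$ of polynomial size.

Throughout the paper we assume the following.

**(H)** *As $n\to\infty$, $n/m\to\nu\in(0,1)$ and $k/n\to\alpha\in(0,1)$. The entries of $A$ are independent $\mathcal N(0,1/m)$ variables.*

We write "w.h.p." for "with probability tending to one". Put $z(x,s)=x^2/(x^2+s^2)$ and

$$\psi=\min\Big\{\Big(\sqrt{1+\nu\mathbb EX^2}-\nu\mathbb E[gX]\Big)^2+\Big(\sqrt{\nu\mathbb EY^2}-\nu\mathbb EY\Big)^2:\ \mathbb E\,z(X,Y)\le\alpha\Big\}.\tag{1}$$

The minimum is over the joint laws of square integrable real variables $(g,X,Y)$ with $g\sim\mathcal N(0,1)$ and $Y\ge0$.

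**Theorem 1.** *Assume (H), and let $y\sim\mathcal N(0,I/m)$ be independent of $A$.*

1. *$Z_{\mathcal P}\to\psi$ in probability.*
2. *For every sequence of semidefinite relaxations $\mathcal K$ of size $\exp(o(n^{1/3}))$ and every $\varepsilon>0$, w.h.p. $Z_{\mathcal K}\le\psi+\varepsilon$.*
3. *There is $c=c(\alpha,\nu)>0$ such that w.h.p. $Z^\star\ge\psi+c$.*

In particular, all levels $1\le r=o(n^{1/3}/\log n)$ of the Atamtürk–Gómez hierarchy have the same limit on these instances.

For general responses, put $\varphi(s)=\|s\|-\|s\|_1/\sqrt m$ and

$$\Psi(A,y)=\min\Big\{\|y-Ax\|^2+\varphi(s)^2:\ x\in\mathbb R^n,\ s\in\mathbb R^n_+,\ \sum_i z(x_i,s_i)\le k\Big\}.\tag{2}$$

Imposing $s=0$ in (2) gives SSP.

**Theorem 2.** *Assume (H), and let $\varepsilon>0$.*

1. *For every sequence of semidefinite relaxations $\mathcal K$ of size $\exp(o(n^{1/3}))$, w.h.p. $Z_{\mathcal K}\le\Psi(A,y)+\varepsilon$ simultaneously for all $\|y\|\le2$.*
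2. *There are $t=t(\varepsilon,\nu)$ and an explicit semidefinite relaxation $\mathcal K_t$ of size $n^{O(t)}$ such that w.h.p. $Z_{\mathcal K_t}\ge\Psi(A,y)-\varepsilon$ simultaneously for all $\|y\|\le2$.*

In (2), one should read $x_i$ and $s_i$ as the mean and standard deviation of the $i$th entry of a random sparse vector. A small relaxation cannot exclude that the fluctuations of this vector lie in a subspace where their cost is only $\varphi(s)^2$.

## 3. Preliminary results

We use Gaussian concentration of Lipschitz functions and the standard estimates for Gaussian singular values and Gram matrices (Vershynin (2018)). W.h.p. the singular values of $A$ lie in $[(1-\sqrt\nu)/2,\,2]$. Also $\varphi(s)\ge(1-\sqrt{n/m})\|s\|$. Hence there is $R=R(\nu)$ such that, w.h.p. and for all $\|y\|\le2$:

- the minimizers in (2) satisfy $\|x\|,\|s\|\le R$;
- if $B\succeq xx^\top$ and $f(x,B)\le5$, then $\mathrm{Tr}\,B\le R^2$.

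Increasing $s$ preserves feasibility in (2), and a direct computation gives

$$\varphi(s')^2\le(1-n/m)\|s\|^2\quad\text{for}\quad s_i'=\sqrt{s_i^2+\|s\|^2/(m-n)}.\tag{3}$$

We also use Gordon's comparison inequality (Gordon (1988); Thrampoulidis et al. (2015)). If $G\in\mathbb R^{p\times n}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^p$ are independent and standard Gaussian, then for $\Omega\subseteq\mathbb R^n\times\mathbb R_+$,

$$\mathbb P\big(\exists(u,c)\in\Omega:\ \|Gu\|<c\big)\le2\,\mathbb P\big(\exists(u,c)\in\Omega:\ \|g'\|\|u\|-g^\top u\le c\big).\tag{4}$$

It will be combined with the elementary inequality

$$(p-\pi)^2\ge bp^2-\frac b{1-b}\pi^2\qquad(0<b<1).\tag{5}$$

When $p\ge0$, (5) remains true with $(p-\pi)_+^2$ on the left.

**Lemma 1.** *Let $w\in[1,\infty)^n$ be deterministic with $\|w\|^2=m$. Put $b=1-\sum_iw_i/m$ and $D_w=b\,\mathrm{Diag}(1-1/w_i)$. For every $\varepsilon>0$, w.h.p. $A^\top A\succeq D_w-\varepsilon I$.*

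*Proof.* For a unit vector $u$, let $\pi=g^\top u/\sqrt m$. The variable $\sum_iw_ig_i^2/m$ has mean $1-b\ge n/m$ and variance $2/m$. By Cauchy–Schwarz, w.h.p. $\pi^2\le(1-b+o(1))\sum_iu_i^2/w_i$ for all $u$. Then (5) gives $(1-\pi)_+^2\ge u^\top D_wu-o(1)$, and (4) concludes. □

Let $T_tF(G)=\mathbb E_{G'}F(e^{-t}G+\sqrt{1-e^{-2t}}\,G')$ be the Ornstein–Uhlenbeck semigroup on a finite-dimensional standard Gaussian space. It multiplies Hermite components of degree $j$ by $e^{-jt}$. It is a contraction from $L^2$ to $L^4$ for $t\ge\log\sqrt3$. It also extends analytically to $L^4$-contractions on the sector $|\arg t|<\pi/4$ (Stein (1970), Chapter III). The next argument follows an idea of Mendel & Naor (2014).

**Lemma 2.** *If $\|F\|_4\le1$ and $0<\delta\le1$, some polynomial $P$ of degree at most $d$ satisfies $\|T_\delta F-P\|_4\le e^{-d\delta^2/3}$.*

*Proof.* By duality it suffices to bound $\phi(t)=\mathbb E[H\,T_tF]$ at $t=\delta$, where $\|H\|_{4/3}=1$ and $H$ annihilates the polynomials of degree at most $d$. On the sector, $|\phi|\le1$. We may also delete the components of $F$ of degree at most $d$ and apply hypercontractivity. This gives $|\phi(t)|\le e^{-d(\mathrm{Re}\,t-\log\sqrt3)}$ when $\mathrm{Re}\,t\ge\log\sqrt3$.

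Consider the triangle $|\arg t|<\pi/4$, $\mathrm{Re}\,t<1$. The function $\mathrm{Re}\,t^2$ vanishes on two sides and is at most $1$ on the third. As $1-\log\sqrt3>1/3$, the maximum principle gives $|\phi(t)e^{dt^2/3}|\le1$. □

For functions with values in $\mathcal S^N$, write $\langle M,F\rangle=\mathbb E\,\mathrm{Tr}(MF)$ and $\|M\|_2^2=\langle M,M\rangle$. Let $M_-\succeq0$ be the pointwise negative part of $M$. The next lemma shows that noise turns positivity against squares of low degree into approximate pointwise positivity. Noise plays a related role in Kothari & Lin (2026) and arXiv:2612.35578. We prove the form needed here.

**Lemma 3.** *Suppose $\|M\|_2<\infty$ and $\langle M,P^2\rangle\ge0$ for every $\mathcal S^N$-valued polynomial $P$ of degree at most $d$. Then, for $0<t\le1$ and every integer $J\ge1$,*

$$\|(T_tM)_-\|_2\le\big(2^{-J/2}+11N^2e^{-dt^2/(3J^2)}\big)\|M\|_2 .$$

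*Proof.* Let $T=T_{t/J}$, $M_j=T^jM$, $\phi_j=\|(M_j)_-\|_2$ and $\gamma=e^{-dt^2/(3J^2)}$. Each $M_j$ satisfies the hypothesis, because $T$ is self-adjoint and $T(P^2)$ is an average of squares of polynomials of degree at most $d$.

Suppose $\phi_{j+1}>0$. Put $F=(M_{j+1})_-/\phi_{j+1}$, $H=F^{1/2}$ and $F'=TF-(TH)^2$. If $H_1,H_2$ are the values of $H$ at two conditionally independent noisy copies of $G$, then

$$F'=\tfrac12\,\mathbb E[(H_1-H_2)^2\mid G]\succeq0 .$$

Since $-H_2\preceq H_1-H_2\preceq H_1$, monotonicity of eigenvalues gives $\mathrm{Tr}(H_1-H_2)^4\le\mathrm{Tr}H_1^4+\mathrm{Tr}H_2^4$. Jensen's inequality then yields $\|F'\|_2^2\le\frac12\mathbb E\,\mathrm{Tr}H^4=\frac12$.

Every entry of $H$ has $L^4$ norm at most $1$. Lemma 2, applied entrywise, and Hölder's inequality provide a symmetric $P$ of degree at most $d$ with $\|(TH)^2-P^2\|_2\le3N^2\gamma$. Therefore

$$\phi_{j+1}=-\langle M_j,F'\rangle-\langle M_j,(TH)^2\rangle\le\phi_j/\sqrt2+3N^2\gamma\|M\|_2 .$$

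Iterating this inequality proves the lemma. □

## 4. A limit on all small semidefinite relaxations

Let $\mathcal K$ have size $N=\exp(o(n^{1/3}))$, and fix a small $\eta>0$. Call a pair $(x,s)$ *regular* if

$$\|x\|\le R,\qquad \eta\le\sqrt n\,s_i\le1/\eta\ \text{ for all }i,\qquad\sum_iz(x_i,s_i)\le k-2\eta n .$$

For a deterministic regular pair, put $S=\mathrm{Diag}(s)$. Let $\mathcal W$ be the convex set of matrices $W$ for which some $u\in\mathbb R^n$ satisfies

$$W\succeq uu^\top,\quad\mathrm{Tr}\,W\le n+n^{2/3},\quad\big(x+Su,\ xx^\top+xu^\top S+Sux^\top+SWS\big)\in\mathcal K.\tag{6}$$

The estimates in the next two statements are uniform in the regular pair.

**Proposition 1.** *Fix $\kappa\in(0,1)$, and let $E$ be a uniformly random subspace of $\mathbb R^n$ of dimension $\lceil\kappa n\rceil$. Then $\frac1n\inf_{W\in\mathcal W}\mathrm{Tr}(WP_E^\perp)\to0$ in probability.*

*Proof.* We construct a signed combination of sparse vectors by pseudo-calibration (Barak et al. (2019)), and prove its feasibility with Lemma 3.

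*Step 1: a random sparse vector.* Let $z_i=\min\{1,z(x_i,s_i)+\eta\}$. Take independent variables $X_i$, equal to $0$ with probability $1-z_i$ and to each of $x_i/z_i\pm t_i$ with probability $z_i/2$. Then $\mathbb EX_i=x_i$, and since $z_i\ge z(x_i,s_i)$ we can choose $t_i$ so that $X_i$ has variance $s_i^2$.

Write $X=x+S\zeta$. The $\zeta_i$ are centered and have variance $1$. They are bounded by $\sqrt{2/\eta}$, because $z_i/2\ge\eta/2$, and $x_i^2/s_i^2\le1/\eta$ whenever $z_i<1$. W.h.p. $\|X\|_0\le k$ and $|\|\zeta\|^2-n|\le n^{2/3}$. From now on we condition $\zeta$ on this event.

*Step 2: the lift.* For each of the finitely many values of $\zeta$, choose a lift $Q_0(\zeta)\in\mathcal S^N_+$ of $(X,XX^\top)$. Form the block diagonal matrix

$$Q(\zeta)=Q_0(\zeta)\oplus\binom1\zeta\binom1\zeta^{\!\top}\oplus\big(n+n^{2/3}-\|\zeta\|^2\big)\succeq0,$$

of order $N'=N+n+2$. If real coefficients satisfy $\sum c_\zeta Q(\zeta)\succeq0$, then $\sum c_\zeta\ge0$ and $\sum c_\zeta\zeta\zeta^\top\succeq0$. If moreover $\sum c_\zeta=1$, then $\sum c_\zeta\zeta\zeta^\top\in\mathcal W$.

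Restrict the $Q(\zeta)$ to the sum of their ranges, and take a convex combination $\sum c^0_\zeta Q(\zeta)$ of maximal determinant. After a congruence it equals $I$. First-order optimality then gives $\mathrm{Tr}\,Q(\zeta)\le N'$ for all $\zeta$.

*Step 3: a moment estimate.* Fix $t\in(0,1)$. Put $J=\lceil10\log_2N'\rceil$ and $d=\lceil3J^3/t^2\rceil$, so that $d=o(n)$. Let $G$ be a standard Gaussian $p\times n$ matrix, with $p=n-\lceil\kappa n\rceil$. We may take $E=\ker G$.

Let $L_\zeta(G)$ be the polynomial of degree at most $2d$ such that $\mathbb E[L_\zeta F]=\mathbb EF(GP_\zeta^\perp)$ for all polynomials $F$ of degree at most $2d$. The spiked Wishart formula of Bandeira et al. (2020) reads

$$\mathbb E_G[L_\zeta L_{\zeta'}]=\sum_{j=0}^d\frac{\frac p2(\frac p2+1)\cdots(\frac p2+j-1)}{j!}\left(\frac{\zeta^\top\zeta'}{\|\zeta\|\|\zeta'\|}\right)^{2j}.\tag{7}$$

This is the polarized form of equation (8) in Ding et al. (2021), with $\beta=-1$.

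For independent unconditioned copies, $\zeta^\top\zeta'$ is a sum of $n$ independent bounded centered variables of variance $1$. For $1\le j\le d$ and $\lambda=\sqrt{2j/n}=o(1)$, we thus have $\mathbb E\cosh(\lambda\zeta^\top\zeta')\le e^{(1+o(1))j}$. Since $v^{2j}\le2(2j/(e\lambda))^{2j}\cosh(\lambda v)$ for all real $v$,

$$\mathbb E(\zeta^\top\zeta')^{2j}\le2\,j!\,\big((2+o(1))n\big)^j .$$

The conditioning costs a factor at most $4$. So the average of (7) is at most $8\sum_j(1-\kappa+o(1))^j=O(1)$.

*Step 4: feasibility.* Put $M=\mathbb E_\zeta[L_\zeta Q(\zeta)]$. As (7) is nonnegative, $\|M\|_2=O(N')$. For $P$ of degree at most $d$,

$$\langle M,P^2\rangle=\mathbb E\,\mathrm{Tr}\big(Q(\zeta)P(GP_\zeta^\perp)^2\big)\ge0 .$$

By Lemma 3, the function $\rho(G)=\|(T_tM)_-(G)\|_F$ has $L^2$ norm at most $1/n$. The coefficients

$$c_\zeta(G)=\mathbb P(\zeta)\,T_tL_\zeta(G)+\rho(G)\,c^0_\zeta$$

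satisfy $\sum c_\zeta Q(\zeta)=T_tM+\rho I\succeq0$. Hence $\mu=\sum c_\zeta$ and $\mathcal E=\sum c_\zeta\|G\zeta\|^2$ are nonnegative. We have $\mathbb E\mu\ge1$, and $\mathbb E\mu^2=O(1)$ by Step 3. Moreover $T_t\|G\zeta\|^2=e^{-2t}\|G\zeta\|^2+(1-e^{-2t})p\|\zeta\|^2$ and $P_\zeta^\perp\zeta=0$, so $\mathbb E\mathcal E\le3tn^2$ for large $n$.

It follows that $\mathbb E[\mu;\ \mathcal E<6tn^2\mu]\ge1/2$. By Cauchy–Schwarz, the event $\mathcal E<6tn^2\mu$ has probability bounded away from zero. On this event, dividing the coefficients by $\mu$ gives

$$h(G):=\inf_{W\in\mathcal W}\|GW^{1/2}\|_F\le\sqrt{6t}\,n .$$

The function $h$ is $\sqrt{2n}$-Lipschitz, so $h\le2\sqrt{6t}\,n$ w.h.p. Finally, w.h.p. $G^\top G\succeq c_\kappa nP_E^\perp$ with $c_\kappa>0$. As $t$ is arbitrary, the proposition follows. □

We now place a uniformly distributed subspace where $AS$ is small, using a block Lanczos construction.

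**Lemma 4.** *For every $\varepsilon>0$ there is $\kappa=\kappa(\varepsilon,\eta,\nu)>0$ with the following property. For $\ell\le\kappa n$, one can couple $A$ with a uniformly random $\ell$-dimensional subspace $E$ so that, w.h.p.,*

$$\|ASv\|\le(\varphi(s)+\varepsilon)\|v\|/\sqrt n\quad\text{for all }v\in E.$$

*Proof.* Fix an integer $q$. Take independent standard Gaussian matrices $H_1,\dots,H_q\in\mathbb R^{n\times\ell}$, $K_1,\dots,K_q\in\mathbb R^{m\times\ell}$ and $G\in\mathbb R^{m\times n}$. Start from $\Pi_0=I_n$ and $\Pi_0'=I_m$. Let $U_j$ and $V_j$ be the orthonormal polar factors of $\Pi_{j-1}SH_j$ and $\Pi'_{j-1}K_j$, and put $\Pi_j=\Pi_{j-1}-U_jU_j^\top$ and $\Pi_j'=\Pi'_{j-1}-V_jV_j^\top$. Define

$$\sqrt m\,A=\sum_{j=1}^q\Pi'_{j-1}K_jU_j^\top+\sum_{j=1}^{q-1}V_jH_{j+1}^\top\Pi_j+\Pi'_{q-1}G\,\Pi_q .$$

Expose the matrices in the order $H_1,K_1,H_2,\dots,K_q,G$. Given the past, each new summand is a standard Gaussian element of an already determined subspace of $\mathbb R^{m\times n}$. These subspaces form an orthogonal decomposition. By backward induction, $\sqrt mA$ is standard Gaussian.

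The following estimates hold w.h.p. in operator norm, with constants depending on $q,\eta,\nu$:

$$H_i^\top S^aH_j=\mathrm{Tr}(S^a)\big(\delta_{ij}I+O(\sqrt\kappa)\big)\ \ (a=0,1,2),\qquad K_i^\top K_j=m\big(\delta_{ij}I+O(\sqrt\kappa)\big).$$

Thus $U_j=SH_j/\|s\|+O(\sqrt\kappa)$ and $V_j=K_j/\sqrt m+O(\sqrt\kappa)$. With $\omega=\|s\|_1/(\sqrt m\|s\|)$ and $V_0=0$, we obtain

$$AU_j=\frac1{\sqrt m}\Big(\Pi'_{j-1}K_j+\sum_{i<j}V_iH_{i+1}^\top U_j\Big)=V_j+\omega V_{j-1}+O(\sqrt\kappa).$$

The matrix $H=q^{-1/2}\sum_j(-1)^jH_j$ is standard Gaussian, so its column space $E$ is uniform. Since the $V_j$ have orthogonal ranges,

$$\|ASH\|\le\|s\|\,(1-\omega+q^{-1/2})+O(\sqrt\kappa).$$

Here $\|s\|(1-\omega)=\varphi(s)$, and the singular values of $H$ are $\sqrt n(1+O(\sqrt\kappa))$. Choose $q$ large and then $\kappa$ small. □

*Proof of Theorem 2(1).* Fix a regular pair and a large integer $J$. Apply Lemma 4 with $\ell=J\lceil\kappa n/(2J)\rceil$. Split $E$ uniformly at random into $J$ orthogonal subspaces $E_j$ of equal dimension. Each $E_j$ is uniform, so Proposition 1 gives, w.h.p., matrices $W_j\in\mathcal W$ with $\mathrm{Tr}(W_jP_{E_j}^\perp)=o(n)$.

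By Cauchy–Schwarz, $W_j-P_{E_j}W_jP_{E_j}$ has trace norm $o(n)$. Hence $W=\frac1J\sum_jW_j$ belongs to $\mathcal W$ and satisfies $\|W\|\le2n/J$. Since $\|AS\|^2=O(1/n)$, it also satisfies $\|ASW^{1/2}\|_F\le\varphi(s)+2\varepsilon$. Therefore

$$h(A)=\inf\{\|ASW^{1/2}\|_F:\ W\in\mathcal W,\ \|W\|\le2n/J\}$$

has median at most $\varphi(s)+2\varepsilon$. As a function of $\sqrt mA$, it is $\sqrt{2/(\eta^2Jm)}$-Lipschitz. Thus

$$\mathbb P\big(h(A)\ge\varphi(s)+3\varepsilon\big)\le\exp(-\varepsilon^2\eta^2Jm/4).$$

The set of regular pairs contains a Euclidean $\varepsilon$-net of cardinality $e^{O(n)}$, independent of $J$. For $J$ large, w.h.p. $h(A)<\varphi(s)+3\varepsilon$ for every pair of this net. At the corresponding point (6), the objective equals

$$\|y-Ax\|^2-2(y-Ax)^\top ASu+\|ASW^{1/2}\|_F^2,$$

and $\|Su\|^2\le\|SWS\|\le2/(\eta^2J)\le\varepsilon^2$. So, for all $\|y\|\le2$ and all regular pairs with $\|s\|\le R+1$,

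$$Z_{\mathcal K}\le\|y-Ax\|^2+\varphi(s)^2+O(\varepsilon).\tag{8}$$

It remains to make a minimizer of (2) regular. Clip each $\sqrt n\,s_i$ to $[\eta,1/\eta]$. This raises $\varphi(s)$ by $O(\eta)$ and $\sum_iz(x_i,s_i)$ by at most $R^2\eta^2n$. Then set nonzero entries of $x$ to zero, in increasing order of $x_i^2/z(x_i,s_i)$, until that sum is at most $k-2\eta n$. This removes a fraction $O(\eta)$ of the sum, hence at most a fraction $O(\eta)$ of $\|x\|^2$. The objective in (2) rises by $O(\sqrt\eta)$. Taking $\eta=\varepsilon^2$ in (8) and rescaling $\varepsilon$ ends the proof. □

## 5. A relaxation attaining the limit

We strengthen $\mathcal P$ by disjunctions on single coordinates. Let $\mathcal C_0$ be the cone of triples $(p,x,B)$ such that

$$\begin{pmatrix}p&x^\top\\x&B\end{pmatrix}\succeq0,\qquad\sum_ix_i^2/B_{ii}\le kp .$$

For $1\le i\le n$ and integers $|l|\le n^2$, define the half-spaces

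$$\mathcal H_{i,l}=\{B_{ii}-2(l/n)x_i+(l/n)^2p\le p/n^2\},\qquad\mathcal H_{i,\infty}=\{B_{ii}\ge n^2p\}.$$

Put

$$\mathcal C_{t+1}=\bigcap_{i}\ \sum_{l}(\mathcal C_t\cap\mathcal H_{i,l}),\qquad\mathcal K_t=\{(x,B):(1,x,B)\in\mathcal C_t\},$$

where the Minkowski sum includes $l=\infty$. For every $i$, each $(1,x,xx^\top)$ lies in some $\mathcal H_{i,l}$. So the $\mathcal K_t$ form a decreasing sequence of semidefinite relaxations, of size $n^{O(t)}$ for $t\ge1$, with $\mathcal K_0=\mathcal P$.

**Lemma 5.** *For every $\varepsilon>0$ there is $\delta>0$ such that w.h.p. the following holds. For every $\Sigma\succeq0$ with $\mathrm{Tr}\,\Sigma\le R^2$ and $\|\Sigma\|\le\delta$, some $s\ge0$ satisfies $s_i^2\ge\Sigma_{ii}$ for all $i$ and $\varphi(s)\le\|A\Sigma^{1/2}\|_F+4\varepsilon$.*

*Proof.* Take an $\varepsilon$-net of $\{v\in\mathbb R_+^n:\|v\|\le R\}$ consisting of $e^{O(n)}$ nonzero vectors. For $v$ in the net, choose $\sigma>0$ so that $w_i=\max\{1,v_i/\sigma\}$ satisfies $\|w\|^2=m$. In the notation of Lemma 1,

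$$\|D_w^{1/2}v\|^2=b\sigma^2\sum_iw_i(w_i-1)=mb^2\sigma^2=\varphi(\sigma w)^2 .$$

Consider the infimum of $\|A\Sigma^{1/2}\|_F-\|D_w^{1/2}\Sigma^{1/2}\|_F$ over the matrices $\Sigma$ of the statement. By Lemma 1 its median is at least $-\varepsilon$, and it is $\sqrt{\delta/m}$-Lipschitz in $\sqrt mA$. For $\delta$ small, w.h.p. it is at least $-2\varepsilon$ for every $v$ in the net.

Given $\Sigma$, let $v'_i=\sqrt{\Sigma_{ii}}$ and choose $v$ in the net with $\|v-v'\|\le\varepsilon$. The vector $s=\sigma w+|v-v'|$ dominates $v'$. Since $0\preceq D_w\preceq I$,

$$\varphi(s)\le\|D_w^{1/2}v'\|+2\varepsilon=\|D_w^{1/2}\Sigma^{1/2}\|_F+2\varepsilon\le\|A\Sigma^{1/2}\|_F+4\varepsilon.\qquad\square$$

*Proof of Theorem 2(2).* We adapt the conditioning argument of Barak et al. (2011). Write $\Sigma=B-xx^\top$ and $F=f+\varepsilon\mathrm{Tr}\,\Sigma$. The numbers $F_j=\inf_{\mathcal K_j}F$ are nondecreasing and lie in $[0,4]$, and $F_t\le Z_{\mathcal K_t}+\varepsilon R^2$. Choose $1\le j\le t$ with $F_j-F_{j-1}\le4/t$, and then $(x,B)\in\mathcal K_j$ with $F(x,B)\le F_j+1/t$. This point has $\mathrm{Tr}\,B\le R^2$.

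Fix $i$ and decompose $(1,x,B)$ along the $i$th disjunction. Keep the summands with finite index $l$ and positive weight $p_l$. Their total weight is at least $1-R^2/n^2$. After normalization they belong to $\mathcal K_{j-1}$, and their matrices $\Sigma^l$ satisfy $\Sigma^l_{ii}\le1/n^2$.

The decomposition gives $\Sigma=\sum_lp_l\Sigma^l+\Delta$ with $\Delta\succeq0$. The homogenized objective is linear and nonnegative on $\mathcal C_0$, so

$$F(x,B)\ge(1-R^2/n^2)F_{j-1}+\varepsilon\mathrm{Tr}\,\Delta .$$

Thus $\mathrm{Tr}\,\Delta\le6/(\varepsilon t)$ for large $n$. Every $M\succeq0$ satisfies $\|Me_i\|^2\le M_{ii}\mathrm{Tr}\,M$, whence $\|\Sigma e_i\|^2\le2R^2/n^2+12\Sigma_{ii}/(\varepsilon t)$. Summing over $i$ gives

$$\|\Sigma\|_F^2\le2R^2/n+12R^2/(\varepsilon t).$$

For $t$ large, Lemma 5 applies to $\Sigma$. The resulting pair $(x,s)$ is feasible in (2), since $z(x_i,s_i)\le x_i^2/B_{ii}$. As $f(x,B)=\|y-Ax\|^2+\|A\Sigma^{1/2}\|_F^2$, we obtain $\Psi(A,y)\le Z_{\mathcal K_t}+O(\varepsilon)+1/t$. □

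## 6. Normally distributed responses

From now on $y\sim\mathcal N(0,I/m)$ is independent of $A$. For a minimizer of (1), put

$$\tau^2=1+\nu\mathbb EX^2,\qquad\sigma^2=\nu\mathbb EY^2,\qquad a=1-\nu\mathbb E[gX]/\tau,\qquad b=1-\nu\mathbb EY/\sigma ,$$

so that $\psi=a^2\tau^2+b^2\sigma^2$. The next lemma is proved in Appendix A.

**Lemma 6.** *Problem (1) has a minimizer with $\sigma>0$, $X=\tau\chi(g)$ and $Y=\sigma w(g)$. Here $\chi$ is odd, strictly increasing and Lipschitz, and $w\ge1$ is even, continuous and bounded. The constraint is tight. For some $\lambda>0$, the variable $\theta=X/(X^2+Y^2)$ satisfies*

$$\lambda\theta^2=b(1-1/w),\qquad a(\tau g-X)=\lambda\theta-\lambda\theta^2X.\tag{9}$$

*Moreover,*

$$\nu\,\mathbb E\chi'(g)^2<1,\qquad\nu\,\mathbb E[w(g)\chi(g)^2]\le1.\tag{10}$$

### 6.1. The value of the perspective relaxation

We construct primal and dual solutions by message passing, following Bolthausen (2014). Let $\tau_0=1$ and $\tau_t=\tau$ for $t\ge1$. Starting from $\xi^0=0$ and $r^0=\sqrt m\,y$, define

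$$h^t=\xi^t+A^\top r^t,\qquad\xi^{t+1}=\tau\chi(h^t/\tau_t),\qquad r^{t+1}=\sqrt m\,y-A\xi^{t+1}+(1-a)\frac\tau{\tau_t}r^t,$$

with functions applied entrywise. Note that $1-a=\nu\mathbb E\chi'(g)$.

State evolution (Bayati & Montanari (2011); Berthier et al. (2020)) states the following, for fixed $t$ and in probability. The empirical law of the rows of $(h^0,\dots,h^t)$ converges in quadratic Wasserstein distance to that of a centered Gaussian vector $(H_0,\dots,H_t)$, with covariance

$$\Gamma_{0j}=1,\qquad\Gamma_{i+1,j+1}=1+\nu\tau^2\,\mathbb E[\chi(H_i/\tau_i)\chi(H_j/\tau_j)].$$

Both $\langle r^i,r^j\rangle/m$ and $1+\langle\xi^i,\xi^j\rangle/m$ converge to $\Gamma_{ij}$.

By induction $\Gamma_{tt}=\tau_t^2$. Also by induction, $\Gamma$ is positive definite, because nonconstant functions of distinct coordinates of a nondegenerate Gaussian vector are linearly independent. Put $\epsilon_t^2=\mathbb E(H_{t+1}-H_t)^2$. Expanding $\chi$ in Hermite polynomials gives $\epsilon_{t+1}^2\le\nu\mathbb E[\chi'(g)^2]\,\epsilon_t^2$ for $t\ge1$, so $\epsilon_t\to0$ by (10).

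Fix a large $t$. Below, $g$ denotes the vector $h^t/\tau$, and $w,\theta$ are evaluated entrywise at $g$. Estimates hold w.h.p., and the constants in $O(\epsilon_t)$ do not depend on $t$. The point $\hat x=\tau\chi(g)/\sqrt m$ satisfies

$$\|y-A\hat x\|^2=a^2\tau^2+O(\epsilon_t),\qquad\big\|A^\top(y-A\hat x)-a(\tau g/\sqrt m-\hat x)\big\|=O(\epsilon_t).\tag{11}$$

For $\hat s=\sigma w/\sqrt m$, we have $\varphi(\hat s)\to b\sigma$ and $\sum_iz(\hat x_i,\hat s_i)=k+o(n)$. Setting some entries of $\hat x$ to zero, as at the end of Section 4, restores feasibility at cost $o(1)$. Hence

$$\Psi(A,y)\le\psi+O(\epsilon_t).\tag{12}$$

The dual solution is $D=\lambda\mathrm{Diag}(\theta_i^2)=b\,\mathrm{Diag}(1-1/w_i)$. It depends on $A$, so Lemma 1 does not apply. We condition on the iterates before comparing, in the manner of Celentano (2024).

**Proposition 2.** *W.h.p. $A^\top A\succeq D-O(\epsilon_t)I$.*

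*Proof.* Let $U$ and $V$ be the spans of $\xi^0,\dots,\xi^t$ and of $r^0,\dots,r^t$. The iteration shows that $AU\subseteq V$. Therefore

$$\|Au\|^2=\|P_VAu\|^2+\|P_V^\perp AP_U^\perp u\|^2 .$$

The iterates up to $h^t$ reveal only $AP_U$ and $P_VA$. Conditionally on them, the matrix $A$ in the last term can thus be replaced by an independent copy.

Choose $c_0,\dots,c_t\in\mathbb R^{t+1}$ orthonormal for $\Gamma$, with $c_0=(0,\dots,0,1/\tau)$. Put $g^j=\sum_ic_{ji}h^i$. Then $g^0=g$, and the rows of $(g^0,\dots,g^t)$ have a standard Gaussian limiting law. For a unit vector $u$, put

$$\pi_j=\langle g^j,u\rangle/\sqrt m,\qquad\mu_j=\sum_ic_{ji}\langle\xi^i,u\rangle/\sqrt m .$$

Both families $r^i/\sqrt m$ and $(1,\xi^i/\sqrt m)$ have limiting Gram matrix $\Gamma$, and the second spans $\mathbb R\times U$. Since $A^\top r^i=h^i-\xi^i$, we get, uniformly in $u$,

$$\|P_Uu\|^2=\sum_{j=0}^t\mu_j^2+o(1),\qquad\|P_VAu\|^2=\sum_{j=0}^t(\mu_j-\pi_j)^2+o(1).$$

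Let $g^{t+1}$ be a new standard Gaussian vector and $\pi_{t+1}=\langle g^{t+1},u\rangle/\sqrt m$. By (4), applied conditionally, it suffices to show that

$$\sum_{j=0}^t(\mu_j-\pi_j)^2+\big(\|P_U^\perp u\|-\pi_{t+1}\big)_+^2\ \ge\ u^\top Du-O(\epsilon_t)$$

for all unit $u$. Drop the term $j=0$ and apply (5) to the others. The left side is then at least

$$b\Big(1-\mu_0^2-\frac1{1-b}\sum_{j=1}^{t+1}\pi_j^2\Big)-o(1).\tag{13}$$

Here $\mu_0=\langle\chi(g),u\rangle/\sqrt m+O(\epsilon_t)$.

For the inner product $\sum_iw_iv_iv_i'$, the vectors $\chi(g)/\sqrt m$ and $g^j/\sqrt{m(1-b)}$, $1\le j\le t+1$, are asymptotically orthogonal. Their squared norms tend to $\nu\mathbb E[w\chi^2]\le1$ and $\nu\mathbb Ew/(1-b)=1$. Bessel's inequality for the vector $(u_i/w_i)_i$ shows that (13) is at least

$$b\Big(1-\sum_iu_i^2/w_i\Big)-O(\epsilon_t)=u^\top Du-O(\epsilon_t).\qquad\square$$

*Proof of Theorem 1(1) and (2).* Let $(x,B)\in\mathcal P$ with $\mathrm{Tr}\,B\le R^2$. Since $x_i^2/B_{ii}\ge2\sqrt m\,\theta_ix_i-m\theta_i^2B_{ii}$, we have

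$$f(x,B)\ge q(x)+\mathrm{Tr}\big((A^\top A-D)(B-xx^\top)\big),$$

where

$$q(x)=\|y-Ax\|^2-x^\top Dx+2\lambda\theta^\top x/\sqrt m-\lambda k/m .$$

By (9) and (11), $\|\nabla q(\hat x)\|=O(\epsilon_t)$. Proposition 2 therefore gives $f(x,B)\ge q(\hat x)-O(\epsilon_t)$.

In the scalar problem, $2\theta X-\theta^2X^2=z(X,Y)+\theta^2Y^2$ and $\mathbb Ez(X,Y)=\alpha$. Also $\nu\lambda\mathbb E[\theta^2Y^2]=b\sigma^2\nu\mathbb E[w(w-1)]=b^2\sigma^2$. Thus $q(\hat x)=\psi+O(\epsilon_t)$, and $Z_{\mathcal P}\ge\psi-O(\epsilon_t)$.

Theorem 2(1) and (12) give $Z_{\mathcal K}\le\psi+O(\epsilon_t)$, in particular for $\mathcal K=\mathcal P$. Let $t\to\infty$. □

### 6.2. The gap does not vanish

For a set $I$ of $k$ columns, let $x^I$ be the least squares solution supported on $I$, and let $v^I=A^\top(y-Ax^I)$. Fix $\delta>0$ and put $\beta=(1+\delta)(1-n/m)$. Call $I$ *separated* if there is $\vartheta>0$ such that

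- $|x^I_i|\ge\vartheta$ for all but at most $\delta n$ indices $i\in I$, and
- $|v^I_j|\le\beta\vartheta$ for all but at most $\delta n$ indices $j\notin I$.

**Lemma 7.** *If $\delta$ is small enough, w.h.p. no set is separated.*

*Proof.* For fixed $I$, the Gaussian regression model gives

$$\big(x^I_I,\ v^I_{I^c}\big)\overset{d}{=}\big(g/R_1,\ R_2\,g'/m\big).\tag{14}$$

Here $g,g'$ are standard Gaussian vectors, $R_1^2,R_2^2$ are chi-square with $m-k+1$ and $m-k$ degrees of freedom, and all four are independent. Put $\kappa=(1+\delta)(m-n)/(R_1R_2)$. Separation implies $\max|g_j'|\le\kappa\min|g_i|$ after discarding at most $\delta n$ entries of each vector.

Condition on $\kappa$ and fix the discarded entries. Suppose that $n'$ entries remain, $k'$ of them in $g$. The probability that those of $g$ are the largest in absolute value is $\binom{n'}{k'}^{-1}$. We use two refinements.

- If $\kappa\le\kappa_0<1$, two consecutive order statistics must in addition have ratio at most $\kappa_0$. This event is independent of the ranks. Its probability is at most $e^{-c_0n}$ with $c_0=c_0(\alpha,\kappa_0)>0$, since both statistics concentrate around the same positive quantile.
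- If $\kappa>\kappa_0$, the density of $(\kappa_0/\kappa)g'$ is at most $(\kappa/\kappa_0)^{n-k}$ times the standard Gaussian density.

Sum over $I$ and over the discarded entries. The expected number of separated sets is at most

$$e^{\epsilon(\delta)n}\Big(e^{-c_0n}+\kappa_0^{-n}\,\mathbb E\kappa^{n-k}\Big),$$

where $\epsilon(\delta)\to0$ as $\delta\to0$. Stirling's formula for the negative moments of $R_1$ and $R_2$ gives

$$\log\mathbb E\kappa^{n-k}=(n-k)\log(1+\delta)-\int_{m-n}^{m-k}\log\frac u{m-n}\,du+o(n).$$

The integral is at least $c_1n$, with $c_1=c_1(\alpha,\nu)>0$. Choose $\kappa_0$ close to $1$ and then $\delta$ small. □

*Proof of Theorem 1(3).* Let $I$ be an optimal set, $x=x^I$, $v=v^I$ and $L=\lfloor\delta n\rfloor+1$. Define $\vartheta$ so that $\beta\vartheta$ is the $L$th largest of the $|v_j|$.

W.h.p. $\vartheta\ge c_2/\sqrt n$ for a constant $c_2>0$. Indeed, for small $c$, the event that $R_2^2\le cm$ or that half of the $|g_j'|$ are at most $c$ has probability at most $3^{-n}$. So (14) allows a union bound over all sets $I$.

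Since $I$ is not separated, there are $L$ indices $i\in I$ with $|x_i|<\vartheta$. There are also $L$ indices $j\notin I$ with $|v_j|\ge\beta\vartheta$. For $0<t<1$, modify $(x,0)$ at these indices by setting

$$x_i'=(1-t)x_i,\quad s_i^2=t(1-t)x_i^2,\qquad x_j'=t\vartheta\,\mathrm{sign}(v_j),\quad s_j^2=t(1-t)\vartheta^2 .$$

Then $z(x_i',s_i)\le1-t$ and $z(x_j',s_j)=t$, so $(x',s)$ is feasible in (2). Using (3), $\|A\|\le2$ and $v_I=0$, we obtain

$$\Psi-Z^\star\le-2tL\beta\vartheta^2+8t^2L\vartheta^2+2(1-n/m)tL\vartheta^2=-2tL\vartheta^2\big(\delta(1-n/m)-4t\big).$$

For $t=\delta(1-\nu)/8$, this is at most a negative constant. Finally, $\Psi\ge\psi-o(1)$ in probability by Theorem 2(1) and Theorem 1(1). □

## 7. Conclusion and further research directions

Under (H), formula (2) is the asymptotically best bound available from data-independent semidefinite relaxations of size $\exp(o(n^{1/3}))$. For an independent Gaussian response, the optimal perspective relaxation already reaches it, and a positive gap remains. On such instances, any advantage of the stronger relaxations in this class is a finite-size effect. We have not estimated how fast it decays, and the experiments of Ben-Ameur & Neto (2022) show that it can be substantial at moderate dimensions.

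Relaxations whose feasible set is built from the data are not covered, and neither are correlated designs. It also remains to determine for which other responses $\mathcal P$ attains (2), and whether the size threshold can be raised to $\exp(o(n))$.

## References

Atamtürk, A., & Gómez, A. (2019). Rank-one convexification for sparse regression. arXiv:1901.10334.

Bach, F., Ahipaşaoğlu, S. D., & d'Aspremont, A. (2010). Convex relaxations for subset selection. arXiv:1006.3601.

Bandeira, A. S., Kunisky, D., & Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. In *ITCS 2020*. arXiv:1902.07324.

Barak, B., Hopkins, S., Kelner, J., Kothari, P. K., Moitra, A., & Potechin, A. (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, *48*, 687–735.

Barak, B., Raghavendra, P., & Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. In *FOCS 2011*.

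Bayati, M., & Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, *57*, 764–785.

Ben-Ameur, W. (2024). Subset selection and the cone of factor-width-$k$ matrices. *SIAM J. Optim.*, *34*.

Ben-Ameur, W., & Neto, J. (2022). New bounds for subset selection from conic relaxations. *European J. Oper. Res.*, *298*, 425–438.

Berthier, R., Montanari, A., & Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference*, *9*, 33–79.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, *325*, 333–366.

Brown-Cohen, J., & Raghavendra, P. (2020). Extended formulation lower bounds for refuting random CSPs. In *SODA 2020*. arXiv:1911.02911.

Celentano, M. (2024). Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. *Ann. Probab.*, *52*.

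Cifuentes, D., & Li, Z. (2026). Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215.

Ding, Y., Kunisky, D., Wein, A. S., & Bandeira, A. S. (2021). The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inform. Theory*, *67*. arXiv:2005.11270.

Dong, H., Chen, K., & Linderoth, J. (2015). Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. arXiv:1510.06083.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence* (2026). Preprint, arXiv:2612.35578.

Ghosh, M., Jeronimo, F. G., Jones, C., Potechin, A., & Rajendran, G. (2020). Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. In *FOCS 2020*.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317.

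Kothari, P. K., & Lin, A. D. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Lee, J. R., Raghavendra, P., & Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. In *STOC 2015*. arXiv:1411.6317.

Ma, T., & Wigderson, A. (2015). Sum-of-squares lower bounds for sparse PCA. arXiv:1507.06370.

Mendel, M., & Naor, A. (2014). Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS*, *119*, 1–95.

Natarajan, B. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.*, *24*, 227–234.

Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.

Thrampoulidis, C., Oymak, S., & Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. In *COLT 2015*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

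## Appendix A. Proof of Lemma 6

*Existence.* The two terms of (1) are at least $(1-\sqrt\nu)^2\tau^2$ and $(1-\sqrt\nu)^2\sigma^2$, so a minimizing sequence has bounded second moments. Along a weakly convergent subsequence, $\mathbb E[gX]$ and $\mathbb EY$ converge, while $\mathbb EX^2$, $\mathbb EY^2$ and $\mathbb Ez$ are lower semicontinuous. Hence a minimizer exists.

*Optimality conditions.* Suppose first that $\sigma>0$. By Cauchy–Schwarz, $a,b\ge1-\sqrt\nu$. Differentiate the objective along mixtures of laws, and introduce a multiplier $\lambda\ge0$ for the constraint, which is linear in the law and strictly feasible. Almost surely, $(X,Y)$ then minimizes

$$a(x-\tau g)^2+b(s-\sigma)^2+\lambda z(x,s)\quad\text{over }x\in\mathbb R,\ s\ge0.\tag{A.1}$$

Suppose instead that $\sigma=0$. As in (3), the same law minimizes (1) with its second term replaced by $(1-\nu)\nu\mathbb EY^2$. So (A.1) holds with $b=1-\nu$. Since $Y=0$, we get $X=\tau g\mathbf 1\{|g|>g_0\}$ with $a\tau^2g_0^2=\lambda$. The constraint forces $g_0>0$, so $a>1-\nu$. At $g=g_0$, the point $x=s=\tau g_0/2$ has value less than $\lambda$, which is the minimum over $s=0$. This contradicts (A.1) for $g$ near $g_0$.

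Thus $\sigma>0$. Also $\lambda>0$, since otherwise $Y=\sigma$ and $\sigma^2=\nu\sigma^2$. So the constraint is tight.

*Parametrization.* By symmetry consider $g>0$. A minimizer of (A.1) has $x>0$ and $s\ge\sigma$. Write $\chi=x/\tau$, $w=s/\sigma$, $c=g-\chi$ and $z=z(x,s)$. Stationarity reads

$$a\tau^2\chi c=\lambda z(1-z)=b\sigma^2w(w-1),\qquad\text{where}\quad\frac z{1-z}=\frac{\tau^2\chi^2}{\sigma^2w^2}.\tag{A.2}$$

These equations give (9). They show that $0<\chi<g$ and that $w$ is bounded. They also express $w,\chi,c$ and $g$ as smooth functions of $z\in(0,1)$.

Let $\bar w=\sup w$. From $\nu\mathbb Ew^2=1$ and $\mathbb E[g\chi]\le1$ we obtain

$$b=\nu\mathbb E[w(w-1)],\qquad a-b\ge\nu\mathbb E[w-1]\ge b/\bar w.\tag{A.3}$$

Put

$$\rho=b/a<1,\qquad v=(1-z)(w-1),\qquad\mu=4(1-\rho)+\frac\rho{wz}.$$

Then $c/\chi=\rho v/(wz)$. Let a dot denote the operator $2z(1-z)\,d/dz$. Differentiating (A.2) gives

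$$\frac{\dot w}{w-1}=\frac{2(1-2z)w}{2w-1},\qquad\frac{\dot\chi}\chi=\frac{1+4v}{2w-1},\qquad\frac{\dot c}c=\frac{1-4zw}{2w-1},\qquad\frac{\dot g}\chi=\frac{1+v\mu}{2w-1}.\tag{A.4}$$

So $g$ increases strictly from $0$ to $\infty$ with $z$. The minimizer is therefore unique and smooth in $g>0$, and $(\chi,w)\to(0,1)$ as $g\to0$.

*First inequality in (10).* By (A.4), $\chi'=(1+4v)/(1+v\mu)>0$. If $\mu\ge4$, then $\chi'\le1<w$. Otherwise $\mu\ge1/(wz)$, and

$$w(1+v\mu)\ge1+\frac v{z(1-z)}\ge1+4v,$$

with strict inequality unless $z=1/2$. Hence $\chi$ is Lipschitz and $\nu\mathbb E\chi'^2<\nu\mathbb Ew^2=1$.

*Second inequality in (10).* For an affine function $h$, let $F(g)=(w-1)\chi\,h(z)$. By (A.4),

$$F'(g)=\frac{(w-1)(2w-1)\,q(z)}{1+v\mu},\qquad q=(3-4z)h+2z(1-z)h' .$$

This derivative is bounded, so $\mathbb E[gF]=\mathbb EF'$.

*Case $\rho\le1/3$.* Take $h=1$. Since $\mu\ge8/3$,

$$(2w-1)(3-4z)\le3w+8v\le3w(1+v\mu),$$

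and so $F'\le3w(w-1)$. Therefore

$$\nu\mathbb E[(w-1)\chi^2]\le\nu\mathbb E[gF]\le3b\le a\le1-\nu\mathbb E\chi^2,$$

which is the required inequality.

*Case $\rho>1/3$.* Take $h=(2+z)/3$, so that $q=2-z-2z^2$. We claim that

$$w\chi^2\le g^2+gF\qquad\text{and}\qquad F'\le w^2-1.\tag{A.5}$$

Taking expectations then gives $\mathbb E[w\chi^2]\le\mathbb Ew^2=1/\nu$.

Expanding $g=\chi+c$, the first claim follows from

$$(w-1)(1-h)\le(c/\chi)\big(2+(w-1)h\big).$$

The left side equals $v/3$. The right side is at least $\rho v$, because $2+(w-1)h\ge wz$.

The second claim is

$$(2w-1)q\le(w+1)(1+v\mu).\tag{A.6}$$

It is immediate for $z\ge3/4$, where $q\le1/2$. For $z<3/4$ we first show that $(w+1)\mu\ge4$. This is clear if $(1-\rho)(w+1)\ge1$. Otherwise $\rho(w+1)>w$, so

$$(w+1)\mu\ge4(1-\rho)(w+1)+1/z ,$$

which suffices when $z\le1/4$. For $1/4<z<3/4$, (A.2) gives $w(w-1)\ge\frac34\bar w(\bar w-1)$, hence $w\ge\frac34\bar w$. By (A.3), $1-\rho\ge1/(\bar w+1)$. Thus $(w+1)\mu\ge3+4/3$.

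Consequently the right side of (A.6) is at least $2+(w-1)(5-4z)$. The left side equals $q+2q(w-1)$. Since $q\le2$ and $2q\le5-4z$, inequality (A.6) holds. □
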